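# BOUNDING THE CHROMATIC NUMBER OF A GRAPH BY RANK AND ENTROPY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator $\Psi$ of Gvozdenović and Laurent turns a graph parameter $\beta$, lying between the stability number and the clique cover number, into a lower bound $\Psi_\beta(G)$ for the chromatic number. It does so by evaluating $\beta$ on the Cartesian products $K_l\square G$. We determine $\Psi_\beta$ when $\beta$ is the Haemers bound mr or its fractional version, over any field, or the broadcast rate of index coding, with nonlinear codes allowed. In each case $\beta(K_l\square G)$ obeys a formula of matroid union type. It follows that $\Psi$ maps mr to $\lceil\max_S |S|/\mathrm{mr}(G[S])\rceil$ and the broadcast rate to the ceiling of the sum capacity, and that none of the three bounds exceeds the ceiling of the fractional chromatic number. The underlying decomposition theorem has two further consequences. If $F$ is an induced subgraph of a Cartesian product of perfect graphs and $G$ is arbitrary, then the index coding capacity region of $F\square G$ is the convex hull of the regions of its fibers. On the exclusivity graph of a two-player game with nonnegative payoffs, the fractional Haemers bound and the broadcast rate both equal the non-signalling value.

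**Key words.** chromatic number, Haemers bound, index coding, Cartesian product, non-signalling strategies

**AMS subject classifications.** 05C15, 05C50, 94A17

## 1. Introduction.

A graph $G$ on $n$ nodes is $l$-colorable exactly when the Cartesian product $G_l:=K_l\square G$ has a stable set of size $n$. Upper bounds for the stability number $\alpha$ therefore yield lower bounds for the chromatic number $\chi$. Gvozdenović and Laurent [10] made this into an operator: for a parameter $\beta$ with $\alpha\le\beta\le\overline\chi$, they set
$$\Psi_\beta(G):=\min\{l\ge1\mid\beta(G_l)=n\}.$$
Thus $\Psi_\alpha=\chi$. They showed that $\Psi$ sends the fractional clique cover number $\overline{\chi^*}$ to the clique number $\omega$, and the theta number $\vartheta$ to $\lceil\overline\vartheta\rceil$. They then studied semidefinite strengthenings of $\vartheta$.

The interval between $\alpha$ and $\overline\chi$ contains a second well known family of parameters. These are the minimum rank bound mr of Haemers [11], its fractional version $\mathrm{mr}^*$ [4, 7], and the broadcast rate br of index coding [1]. The question of what $\Psi$ does to them seems not to have been raised. The calculation for $\vartheta$ averages an optimal matrix over the permutations of the colors. This step does not preserve rank and has no meaning for nonlinear codes.

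We show that the question nevertheless has an exact answer. For the Haemers bound over any field,
$$\mathrm{mr}(G_l)=\min_{S\subseteq V(G)}\big(n-|S|+l\cdot\mathrm{mr}(G[S])\big),\tag{1.1}$$
and the same formula holds for $\mathrm{mr}^*$ and br with node weights in place of $S$. In particular, $\Psi_{\mathrm{br}}(G)$ is the sum capacity of the index coding problem on $G$, rounded up. All three resulting bounds are at most $\lceil\chi^*(G)\rceil$, where $\chi^*$ is the fractional chromatic number.

We derive these formulas from a theorem about graphs whose edges lie in rows and columns. If the columns are perfect and each meets each row in at most one node, then nothing is gained by coding rows and columns jointly. A version in which rows and columns meet in cliques applies to two-player games. For these, $\alpha$ is the classical value and $\vartheta$ bounds the quantum value [8]. We prove that $\mathrm{mr}^*$ and br are exactly the non-signalling value.

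The closest earlier result that we know is due to Mazumdar, McGregor and Vorotnikova [16, Theorem 10]. They determine the broadcast rate of the Cartesian product of a cycle of length at least four with a bipartite graph. Theorem 4.1 below allows any graph in place of the cycle, any perfect graph in place of the bipartite graph, and arbitrary message lengths. For lexicographic products, the capacity region was found by Arbabjolfaei and Kim [2]. As in [5, 6, 16], our lower bounds rest on the submodularity of entropy and of rank.

**Contents of the paper.** Section 2 defines the three parameters and states how $\Psi$ acts on them. Section 3 proves the decomposition theorem and deduces the formulas of Section 2. Section 4 treats Cartesian products and games. Section 5 gives examples and discusses the hypotheses.

**Notation.** Graphs are finite, simple and undirected. The set of neighbors of $v$ is $N(v)$, and $N[v]:=N(v)\cup\{v\}$. We write $S+v$ and $S-v$ for adding and removing a node. The all-ones vector is $e$, and $w(S):=\sum_{v\in S}w_v$. Entropy $H$ and mutual information $I$ are measured in bits.

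For weights $w\ge0$, $\alpha(G,w)$ is the largest weight of a stable set. For integer $w$, $\overline\chi(G,w)$ is the least number of cliques, with repetitions, covering each node $v$ at least $w_v$ times. Its linear relaxation $\overline{\chi^*}(G,w)$ is defined for all $w\ge 0$. On perfect graphs both equal $\alpha(G,w)$ (see [17]). For a weighted parameter $\beta$ we set $\beta(G):=\beta(G,e)$. For a set $S$ of nodes, $\beta(S,w)$ is the value on the subgraph induced by $S$, with the restricted weights.

## 2. Rank and Entropy Bounds.

### 2.1. The parameters.

Fix a field $\mathbb F$. Let $G=(V,E)$ and $w\in\mathbb N^V$, where $0\in\mathbb N$.

• A block matrix $M=(M_{uv})_{u,v\in V}$ over $\mathbb F$, with blocks of size $w_u\times w_v$, *fits* $(G,w)$ if each $M_{vv}$ is an identity matrix and $M_{uv}=0$ whenever $u\notin N[v]$. The *Haemers bound* $\mathrm{mr}(G,w)$ is the least rank of such a matrix.

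• An *index code* of length $r$ for $(G,w)$ is a map $f:\prod_v\{0,1\}^{w_v}\to\{0,1\}^r$ such that, for each $v$, the message $x_v$ is determined by $f(x)$ and $x_{N(v)}$. Let $\mathrm{len}(G,w)$ be the least length of such a code.

• For real $w\ge0$, the *fractional Haemers bound* and the *broadcast rate* are
$$\mathrm{mr}^*(G,w):=\lim_{k\to\infty}\frac{\mathrm{mr}(G,\lceil kw\rceil)}{k},\qquad \mathrm{br}(G,w):=\lim_{k\to\infty}\frac{\mathrm{len}(G,\lceil kw\rceil)}{k}.$$
The *capacity region* of $G$ is $\{w\ge0\mid\mathrm{br}(G,w)\le1\}$.

From now on $\beta$ denotes one of mr, $\mathrm{mr}^*$, br. *Weight vectors are nonnegative. They are integer when $\beta=\mathrm{mr}$ and real otherwise.* This convention also applies to the variables of all minima and maxima involving $\beta$. The following facts are standard.

LEMMA 2.1. *The function $\beta(G,\cdot)$ is nondecreasing and subadditive, and nodes of weight zero may be deleted. Moreover,*
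$$\alpha\le\mathrm{mr}\le\overline\chi,\qquad\alpha\le\mathrm{mr}^*\le\overline{\chi^*},\qquad\alpha\le\mathrm{br}\le\overline{\chi^*},$$
*so $\beta(G,w)=\alpha(G,w)$ when $G$ is perfect. The functions $\mathrm{mr}^*(G,\cdot)$ and $\mathrm{br}(G,\cdot)$ are continuous, positively homogeneous and convex. On integer weights, $\mathrm{mr}^*\le\mathrm{mr}$ and $\mathrm{br}\le\mathrm{len}$.*

*Proof.* Consider mr and len first. Monotonicity follows by taking submatrices or fixing message bits. Subadditivity follows by taking direct sums or concatenating codes. A stable set $J$ gives an identity submatrix of order $w(J)$, and a code is injective in $x_J$ once the other messages are fixed. A clique with unit weights has value one, by the all-ones matrix or a parity bit. In particular, changing one weight by one changes the value by at most one. The limits exist by Fekete's lemma, and the remaining assertions follow by passing to the limit. □

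### 2.2. The action of the operator $\Psi$.

Define
$$\beta^\circ(G):=\max_{0\le x\le e,\ x\ne0}\ \frac{x(V)}{\beta(G,x)}.$$
Thus $\mathrm{mr}^\circ(G)=\max_{S\neq\emptyset}|S|/\mathrm{mr}(G[S])$. By homogeneity, $\mathrm{br}^\circ(G)$ is the maximum of $x(V)$ over the capacity region, known as the *sum capacity*.

THEOREM 2.2. *Let $\beta\in\{\mathrm{mr},\mathrm{mr}^*,\mathrm{br}\}$. For every graph $G$ on $n\ge1$ nodes and every $l\ge1$:*

(a) $\beta(G_l)=\min_{0\le x\le e}\big(n-x(V)+l\,\beta(G,x)\big)$,

(b) $\Psi_\beta(G)=\lceil\beta^\circ(G)\rceil$.

For $\beta=\mathrm{mr}$, part (a) is (1.1). It has the form of the rank formula for the union of $l$ copies of a matroid, and (b) has the form of Edmonds' covering theorem (see [17]). For real weights, the passage from $\beta$ to $\beta^\circ$ is gauge duality (see [3]). It sends $\vartheta$ to $\overline\vartheta$ and $\overline{\chi^*}$ to $\omega$, so (b) matches the values found in [10] for these two parameters. It sends $\alpha$ to $\chi^*$, so (b) fails for $\alpha$.

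We record a consequence first. The theorem is proved at the end of Section 3.

COROLLARY 2.3. *For all three parameters, $\Psi_\beta(G)\le\lceil\chi^*(G)\rceil$, and $\beta(G_l)=n$ whenever $l\ge\chi^*(G)$. If $G$ is vertex-transitive and $\beta\in\{\mathrm{mr}^*,\mathrm{br}\}$, then*
$$\beta(G_l)=\min\{n,\ l\beta(G)\},\qquad\Psi_\beta(G)=\lceil n/\beta(G)\rceil.$$

*Proof.* The first two claims follow from $x(V)\le\chi^*(G)\,\alpha(G,x)\le\chi^*(G)\,\beta(G,x)$. In the vertex-transitive case, convexity lets us average $x$ over the automorphisms of $G$, so we may take $x$ to be a multiple of $e$. □

## 3. A Decomposition Theorem.

### 3.1. Grids.

DEFINITION 3.1. *A* grid *on a graph $\Gamma$ consists of two partitions of its node set, into* rows *and* columns, *with two properties. Every edge lies in a row or in a column. Every* cell, *that is, every intersection of a row with a column, is a (possibly empty) clique. A row is* thin *if each of its cells has at most one node.*

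We call a row or column perfect if it induces a perfect graph. Different rows may induce different graphs, and so may different columns.

THEOREM 3.2. *Let $\Gamma$ have a grid whose columns are perfect, and let $\beta\in\{\mathrm{mr},\mathrm{mr}^*,\mathrm{br}\}$. If $\beta=\mathrm{br}$, assume also that each row is thin or perfect. Then, for every weight vector $w$,*
$$\beta(\Gamma,w)=\min_{0\le m\le w}\Big(\sum_{R\text{ row}}\beta(R,m)+\sum_{C\text{ column}}\alpha(C,w-m)\Big).\tag{3.1}$$

COROLLARY 3.3. *If $\Gamma$ has a grid whose rows and columns are all perfect, then $\mathrm{mr}(\Gamma,w)=\overline\chi(\Gamma,w)$ and $\mathrm{mr}^*(\Gamma,w)=\mathrm{br}(\Gamma,w)=\overline{\chi^*}(\Gamma,w)$.*

*Proof.* Each term of (3.1) is then the size of a clique cover of a weighted row or column, integer when $\beta=\mathrm{mr}$ and fractional otherwise. Together these cliques cover $(\Gamma,w)$. The reverse inequalities are in Lemma 2.1. □

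To prove the theorem we must recover the splitting $m$ from an arbitrary matrix or code. We do this by revealing the rows one at a time. In the linear case, this bookkeeping is related to the minimal rank completion of triangular matrices [13].

### 3.2. An inequality for supermodular functions.

In this subsection $V:=V(\Gamma)$. For a set function $D$ on $V$, write $D(A\mid B):=D(A\cup B)-D(B)$. Call $D$ a *profile* of $(\Gamma,w)$ if $D(\emptyset)=0$ and, for every node $v$,
$$0\le D(v\mid S)\le D(v\mid S')\le w_v\quad(S\subseteq S'\subseteq V-v),\qquad D(v\mid N(v))=w_v.\tag{3.2}$$
By adding nodes one at a time, we see that $D(A\mid B)\ge0$ and
$$D(A\mid B)\le D(A\mid B')\quad\text{if }B\subseteq B'\subseteq V\setminus A.\tag{3.3}$$
For integer $w$, profiles arise in two ways.

• Let $M$ fit $(\Gamma,w)$ and let $\Lambda\subseteq\bigoplus_v\mathbb F^{w_v}$ be its row space. Write $\Lambda_S$ for the subspace of vectors supported on the blocks in $S$, and $\pi_v$ for the projection onto block $v$. Set $D(S):=\dim\Lambda_S$. Then $D(v\mid S)=\dim\pi_v(\Lambda_{S+v})$ for $v\notin S$. Hence $D$ is a profile, and $D(V)=\operatorname{rank}M$.

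• Let $f$ be an index code of length $r$. Let the messages $X_v$ be independent and uniform, and let $Y:=f(X)$. Set $D(S):=w(S)-H(X_S\mid Y)$. Then $D(v\mid S)=w_v-H(X_v\mid X_S,Y)$ for $v\notin S$. Hence $D$ is a profile, and $D(V)=H(Y)\le r$.

Fix a grid and a profile. Number the rows $R_1,\dots,R_l$, and put
$$P_p:=R_1\cup\dots\cup R_{p-1},\qquad D_p(A):=D(A\mid P_p)\quad(A\subseteq R_p).$$
Let $Q(v)$ be the cell containing $v$. Define
$$m_v:=D_p(v\mid N(v)\cap R_p)-D_p(v\mid Q(v)-v)\quad(v\in R_p),\tag{3.4}$$
$$\tau_p:=D_p(R_p)-\sum_{Q\text{ cell of }R_p}D_p(Q).\tag{3.5}$$
Since cells are cliques, $Q(v)-v\subseteq N(v)\cap R_p$. Hence $0\le m\le w$.

LEMMA 3.4. *For any grid and any profile:*

(a) $D(V)\ge\sum_p\tau_p+\sum_C\alpha(C,w-m)$, *where $C$ runs over the columns,*

(b) $\tau_p\ge\alpha(R_p,m)$ *for every $p$.*

*Proof.* (a) We have
$$D(V)=\sum_pD_p(R_p)=\sum_p\tau_p+\sum_C\sum_pD_p(C\cap R_p).$$
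So it suffices to show, for a column $C$ and a stable set $J\subseteq C$, that
$$\sum_pD_p(C\cap R_p)\ge\sum_{v\in J}(w_v-m_v).\tag{3.6}$$
Put $U_p:=(C\setminus J)\cap R_p$ and $L_p:=U_p\cup\dots\cup U_l$, with $L_{l+1}:=\emptyset$. We use the potential $\varphi_p:=D(L_p\mid P_p)$. It satisfies $\varphi_1\ge0$, $\varphi_{l+1}=0$ and
$$\varphi_p=D_p(U_p)+D(L_{p+1}\mid P_p\cup U_p).\tag{3.7}$$

Suppose first that $J\cap R_p=\emptyset$. Then $C\cap R_p=U_p$, and (3.3) and (3.7) give
$$D_p(C\cap R_p)\ge\varphi_p-\varphi_{p+1}.\tag{3.8}$$

Otherwise $J\cap R_p$ is a single node $v$, because $C\cap R_p$ is a clique. Then $U_p=Q(v)-v$. Let $A:=P_p\cup(N(v)\cap R_p)$, which contains $P_p\cup U_p$. A neighbor of $v$ in a later row lies in $C$ and not in $J$. Hence $N(v)\subseteq A\cup L_{p+1}$, and so $D(v\mid A\cup L_{p+1})=w_v$. Expanding $D(L_{p+1}+v\mid A)$ in two ways gives the equality in
$$\begin{aligned}\varphi_{p+1}\ \ge\ D(L_{p+1}\mid A+v)&=D(L_{p+1}\mid A)+w_v-D(v\mid A)\\&\ge\varphi_p-D_p(U_p)+w_v-D(v\mid A).\end{aligned}$$
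The two inequalities follow from (3.3) and (3.7). Now $D(v\mid A)=D_p(v\mid N(v)\cap R_p)$ and $D_p(C\cap R_p)=D_p(U_p)+D_p(v\mid Q(v)-v)$. By (3.4),
$$D_p(C\cap R_p)\ge\varphi_p-\varphi_{p+1}+w_v-m_v.\tag{3.9}$$
Summing (3.8) and (3.9) over $p$ proves (3.6).

(b) Let $J\subseteq R_p$ be stable. Build $R_p$ by adding first the sets $Q\setminus J$, for the cells $Q$ of $R_p$, and then the nodes of $J$. By (3.3),
$$D_p(R_p)\ge\sum_QD_p(Q\setminus J)+\sum_{v\in J}D_p(v\mid N(v)\cap R_p).$$
Each cell contains at most one node of $J$. If $Q\cap J=\{v\}$, then $D_p(Q)-D_p(Q\setminus J)=D_p(v\mid Q-v)$. Subtracting $\sum_QD_p(Q)$ gives $\tau_p\ge m(J)$. □

### 3.3. Matrices and codes for the rows.

When a row is not perfect we need more than Lemma 3.4(b). We construct a matrix or a code for $(R_p,m)$ whose cost is at most $\tau_p$.

LEMMA 3.5. *If $D$ comes from a matrix, then $m$ is integer and $\tau_p\ge\mathrm{mr}(R_p,m)$.*

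*Proof.* Let $\Lambda'$ be the projection of $\Lambda_{P_p\cup R_p}$ onto the blocks in $R_p$. For $A\subseteq R_p$, the space $\Lambda'_A$ is the projection of $\Lambda_{P_p\cup A}$, with kernel $\Lambda_{P_p}$. Hence $\dim\Lambda'_A=D_p(A)$. For $v\in R_p$, consider the subspaces
$$W_v:=\pi_v\big(\Lambda'_{Q(v)}\big)\ \subseteq\ W'_v:=\pi_v\big(\Lambda'_{N[v]\cap R_p}\big).$$
By (3.4), $\dim W'_v-\dim W_v=m_v$. Choose a linear map $g_v:\mathbb F^{w_v}\to\mathbb F^{m_v}$ that vanishes on $W_v$ and maps $W'_v$ onto $\mathbb F^{m_v}$. Let $g:=\bigoplus_{v\in R_p}g_v$.

The map $g$ vanishes on the direct sum of the spaces $\Lambda'_Q$ over the cells of $R_p$. Therefore $\dim g(\Lambda')\le\tau_p$. For each $v$, the space $g(\Lambda')$ contains $m_v$ vectors supported on $N[v]\cap R_p$ whose $v$-blocks form an identity matrix. Together these vectors form a matrix fitting $(R_p,m)$, of rank at most $\tau_p$. □

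For nonlinear codes we use random coding. The next lemma is a variant of the packing and covering arguments in [2]. We include a direct proof.

LEMMA 3.6. *Let $(X_v)_{v\in V}$ be random variables with finite ranges, indexed by the nodes of a graph $G$. Put $\mu_v:=I(X_v;X_{N(v)})$ and $\tau:=\sum_vH(X_v)-H(X_V)$. Then $\mathrm{br}(G,\mu)\le\tau$.*

*Proof.* By continuity we may assume that all probabilities are rational. Let $k$ tend to infinity through multiples of their common denominator. For $A\subseteq V$, let $\mathcal T_A$ be the set of sequences of length $k$ whose empirical distribution is the law of $X_A$. Then $|\mathcal T_A|=2^{kH(X_A)+o(k)}$.

Fix $\varepsilon>0$ and put $t_v:=\max\{0,\lfloor k(\mu_v-\varepsilon)\rfloor\}$. A *codebook* $c$ assigns to each node $v$ and each message $x_v\in\{0,1\}^{t_v}$ a sequence $c_v(x_v)\in\mathcal T_v$. Call a tuple $x$ of messages *good* for $c$ if

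(i) $(c_v(x_v))_{v\in V}\in\mathcal T_V$, and

(ii) $\big(c_v(x'_v),(c_u(x_u))_{u\in N(v)}\big)\notin\mathcal T_{N[v]}$ for every $v$ and every $x'_v\ne x_v$.

If $x$ is good for $c$, then $x_v$ is determined by $c$ and $x_{N(v)}$: it is the only message that produces an element of $\mathcal T_{N[v]}$.

Choose all sequences of $c$ independently and uniformly, and fix $x$. Event (i) has probability $|\mathcal T_V|/\prod_v|\mathcal T_v|=2^{-k\tau+o(k)}$. Given (i), a particular $x'_v\ne x_v$ violates (ii) with probability
$$\frac{|\mathcal T_{N[v]}|}{|\mathcal T_{N(v)}|\,|\mathcal T_v|}=2^{-k\mu_v+o(k)}.$$
There are $2^{t_v}-1\le2^{k(\mu_v-\varepsilon)}$ such messages. So (ii) holds with conditional probability $1-o(1)$, and each $x$ is good with probability at least $\delta=2^{-k\tau-o(k)}$.

Take $\lceil(t(V)+1)/\delta\rceil$ independent codebooks. A given $x$ is good for none of them with probability less than $2^{-t(V)}$. Hence they can be fixed so that every $x$ is good for at least one. Broadcasting the number of such a codebook is an index code of length $k\tau+o(k)$. Thus $\mathrm{br}(G,t/k)\le\tau+o(1)$. Let $k\to\infty$ and then $\varepsilon\to0$. □

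LEMMA 3.7. *If $D$ comes from an index code and $R_p$ is thin or perfect, then $\tau_p\ge\mathrm{br}(R_p,m)$.*

*Proof.* The perfect case is Lemma 3.4(b). Let $R_p$ be thin and put $Z:=(Y,X_{P_p})$. Then $D_p(A)=w(A)-H(X_A\mid Z)$, so (3.4) and (3.5) read
$$m_v=I(X_v;X_{N(v)\cap R_p}\mid Z),\qquad\tau_p=\sum_{v\in R_p}H(X_v\mid Z)-H(X_{R_p}\mid Z).$$
Apply Lemma 3.6 to the law of $X_{R_p}$ given $Z=z$. Then average over $z$, using the convexity of $\mathrm{br}(R_p,\cdot)$. □

*Proof of Theorem 3.2.* The inequality $\le$ in (3.1) follows from subadditivity, since $\beta=\alpha$ on the columns.

For $\beta=\mathrm{mr}$, the reverse inequality follows by applying Lemmas 3.4(a) and 3.5 to a matrix of least rank.

For $\beta=\mathrm{mr}^*$ or br, put $w^k:=\lceil kw\rceil$. Let $r_k$ be $\mathrm{mr}(\Gamma,w^k)$ or $\mathrm{len}(\Gamma,w^k)$, respectively. Lemma 3.4(a), with Lemma 3.5 or Lemma 3.7, gives a vector $0\le m^k\le w^k$ such that
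$$r_k\ge\sum_R\beta(R,m^k)+\sum_C\alpha(C,w^k-m^k).$$
Divide by $k$ and pass to a subsequence on which $m^k/k$ converges. Its limit $m$ satisfies $0\le m\le w$, and the claim follows from homogeneity and continuity. □

*Proof of Theorem 2.2.* (a) The $l$ copies of $G$ and the $n$ copies of $K_l$ form a grid on $G_l$ with thin rows and perfect columns. By Theorem 3.2,
$$\beta(G_l)=\min_{0\le m\le e}\Big(\sum_{p=1}^l\beta(G,m_{p\cdot})+\sum_{i\in V(G)}\big(1-\min_pm_{pi}\big)\Big).$$
Replacing each $m_{pi}$ by $x_i:=\min_pm_{pi}$ leaves the second sum unchanged and does not increase the first. This gives (a).

(b) The choice $x=0$ in (a) has value $n$. Hence $\beta(G_l)=n$ if and only if $l\beta(G,x)\ge x(V)$ for all $0\le x\le e$, that is, if and only if $l\ge\beta^\circ(G)$. □

## 4. Cartesian Products and Games.

### 4.1. Cartesian products.

A *fiber* of a Cartesian product is a copy of one factor, obtained by fixing the other coordinates.

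THEOREM 4.1. *Let $F$ be an induced subgraph of a Cartesian product of perfect graphs, let $G$ be any graph, and let $\beta\in\{\mathrm{mr},\mathrm{mr}^*,\mathrm{br}\}$. Then, for every weight vector $w$,*
$$\beta(F\square G,w)=\min_{0\le m\le w}\Big(\sum_{p\in V(F)}\beta(G,m_{p\cdot})+\sum_{i\in V(G)}\beta\big(F,(w-m)_{\cdot i}\big)\Big).\tag{4.1}$$
*In particular, the capacity region of $F\square G$ is the convex hull of the capacity regions of its fibers. On $F$ itself, $\mathrm{mr}=\overline\chi$ and $\mathrm{mr}^*=\mathrm{br}=\overline{\chi^*}$ for all weights.*

*Proof.* The inequality $\le$ is subadditivity. For the reverse, extend the weights by zero, so that $F=F_1\square\cdots\square F_d$ with each $F_j$ perfect. Apply Theorem 3.2 with the copies of $F_1$ as columns and the copies of $F_2\square\cdots\square F_d\square G$ as thin rows. Then repeat inside each row.

After $d$ steps, $w$ is written as a sum of vectors, each supported on a fiber of one of $F_1,\dots,F_d,G$, whose values under $\beta$ add up to $\beta(F\square G,w)$. Group the vectors belonging to $F_1,\dots,F_d$ according to the copy of $F$ that contains them. Subadditivity now gives (4.1). For $\beta=\mathrm{br}$, homogeneity turns (4.1) into the statement about convex hulls. When $G=K_1$, all the fibers are perfect, and the last assertion follows as in Corollary 3.3. □

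The graph $F$ need not be perfect. For instance, the nodes $000,100,110,210,211,011,001$ induce a 7-cycle in $K_3\square K_2\square K_2$.

Maximizing $w(V)$ over the capacity region gives, for $F$ as in the theorem,
$$\mathrm{br}^\circ(F\square G)=\max\{\omega(F),\ \mathrm{br}^\circ(G)\}.$$
A cycle $C_k$ with $k\ge4$ has broadcast rate $k/2$ [6], and hence sum capacity 2 by symmetry. For bipartite $F$ it follows that $\mathrm{br}(F\square C_k)$ is half the number of nodes. This is the result of [16] quoted in the introduction.

### 4.2. Two-player games.

Consider a game in which two players receive questions $s\in S$ and $t\in T$, and return answers $a\in A$ and $b\in B$. All four sets are finite and nonempty. Let $w(s,t,a,b)\ge0$ be the payoff multiplied by the probability of the question pair.

The *exclusivity graph* $\Gamma$ has node set $S\times T\times A\times B$. Two nodes are adjacent if they assign different answers to the same question of the same player. The classical value of the game is $\alpha(\Gamma,w)$ [8].

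A *non-signalling strategy* is a vector $x\ge0$ for which there are probability distributions $p_s$ on $A$ and $q_t$ on $B$ with
$$\sum_bx(s,t,a,b)=p_s(a),\qquad\sum_ax(s,t,a,b)=q_t(b)\tag{4.2}$$
for all values of the free indices. The *non-signalling value* $\mathrm{ns}(w)$ is the maximum of $w^Tx$ over these strategies.

THEOREM 4.2. *For every two-player game with nonnegative payoffs, and over every field,*
$$\mathrm{mr}^*(\Gamma,w)=\mathrm{br}(\Gamma,w)=\mathrm{ns}(w).$$

*Proof.* Group the nodes into rows by $s$ and into columns by $t$. Every edge lies in a row or a column, and distinct nodes with the same $(s,t)$ are adjacent. So this is a grid. A row is the join, over $a\in A$, of disjoint unions of cliques indexed by $t$. Hence rows are perfect, and so are columns by symmetry. By Corollary 3.3, both parameters equal $\overline{\chi^*}(\Gamma,w)$.

The equality $\overline{\chi^*}(\Gamma,w)=\mathrm{ns}(w)$ is known (cf. [8, 12]), and we recall the argument. By duality, $\overline{\chi^*}(\Gamma,w)$ is the maximum of $w^Tx$ over the vectors $x\ge0$ with $x(K)\le1$ for every clique $K$. A clique meeting two rows lies in one column, so every clique lies in a row or a column. The clique inequalities therefore read
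$$\sum_a\max_t\sum_bx(s,t,a,b)\le1\quad(s\in S),\qquad\sum_b\max_s\sum_ax(s,t,a,b)\le1\quad(t\in T).$$
They say that (4.2) holds with $\le$ for some distributions $p_s,q_t$. So non-signalling strategies satisfy them.

Conversely, suppose that (4.2) holds with $\le$. For fixed $(s,t)$, the slacks $y_a$ and $z_b$ have the same sum $\delta$. If $\delta>0$, add $y_az_b/\delta$ to $x(s,t,a,b)$. Doing this for every $(s,t)$ produces a non-signalling strategy and does not decrease $w^Tx$. □

On these graphs both parameters can thus be computed by a linear program of polynomial size.

## 5. Examples and Limitations.

**Coloring.** For the Kneser graph $K(3k,k)$ we have $\omega=\chi^*=3$, while $\chi=k+2$ [15]. By Corollary 2.3, all three bounds $\Psi_\beta$ equal 3.

The bound $\Psi_{\mathrm{mr}}$ is not comparable with $\Psi_\vartheta$. On $C_5$ they equal 2 and 3, respectively. The complement of the Schläfli graph is vertex-transitive on 27 nodes, with $\vartheta=9$ and $\mathrm{mr}\le7$ over the reals [11]. There $\Psi_{\mathrm{mr}}\ge4$ and $\Psi_\vartheta=3$.

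**Distance from the stability number.** The graphs in Corollary 3.3 can be far from perfect. Give each player $k$ questions and answers in $\mathbb Z_q$, where $q\geq2$. Choose shifts $\sigma_{st}\in\mathbb Z_q$, and let $\Gamma_\sigma$ be the subgraph induced by the $N=k^2q$ nodes with $a+b=\sigma_{st}$. Giving each of these nodes the value $1/q$ is a non-signalling strategy that wins on every question pair. Hence $\mathrm{br}(\Gamma_\sigma)=\mathrm{mr}^*(\Gamma_\sigma)=k^2$.

For independent uniform shifts, a fixed deterministic strategy wins on at least $2k^2/q$ pairs with probability at most $\exp(-k^2/(3q))$, by Chernoff's bound. There are $q^{2k}$ such strategies. So for $k=\lceil7q\ln q\rceil$, some $\sigma$ has $\alpha(\Gamma_\sigma)<2k^2/q$. The broadcast rate then exceeds the stability number by a factor $\Omega(N^{1/3}/\log^{2/3}N)$.

**The hypothesis on cells.** Theorem 3.2 becomes false if cells are not required to be cliques. The Clebsch graph is the Cayley graph of $\mathbb Z_2^4$ generated by the unit vectors $e_1,\dots,e_4$ and by $e$. Take the cosets of $\langle e_1,e_2,e_3\rangle$ as rows and those of $\langle e_4,e\rangle$ as columns. They contain all edges and are bipartite, and the cells are nonadjacent pairs. For $w=e$, the right side of (3.1) is therefore at least 8.

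However, the adjacency matrix has eigenvalue 1 with multiplicity 10. Subtracting it from the identity gives a fitting matrix of rank at most 6 over every field. Over $\mathbb F_2$ this is an index code of length at most 6 (cf. [9]). So all three parameters are at most 6.

**Open questions.** We do not know whether (4.1) holds for every graph $F$. Nor do we know how $\Psi$ acts on the Shannon capacity. The Grötzsch graph $G$ is a test case. It has 11 nodes, it is 4-critical, and $\chi^*(G)=29/10$ [14]. Hence $\alpha(G_3)=10$, while $\vartheta$, mr and $\mathrm{mr}^*$ all equal 11 on $G_3$, by [10] and Corollary 2.3. None of these bounds decides whether the Shannon capacity of $G_3$ is less than 11.
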